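# Enumeration thresholds for value-function bounds in Gaussian mixed-integer bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm of Mitsos (J Glob Optim 47:557–582, 2010) tightens its lower bound with a growing list of lower-level points. It is expected to solve typical instances without enumerating the upper-level integer variables. This expectation is examined for programs with $n$ binary upper-level variables, $m$ binary and any number of continuous lower-level variables, and no upper-level constraints. A Gaussian bilinear term is added to the lower-level objective and a Gaussian linear term to the upper-level objective. It is assumed that $Cn\le m\le 2^n$, that the bilinear term lowers the lower-level optimal value by order $m$ in expectation, and that the deterministic part of the upper-level objective is $O(\sqrt{nm})$. Then, with high probability, every list that proves optimality has at least $2^n/V(Cn^2/m)$ members, where $V(t)$ is the size of a Hamming ball of radius $t$. In particular, $2^n$ points are needed once $m>Cn^2$. For instances without deterministic objective terms or coupling constraints, the algorithm attains a bound of the same form. For these instances the best lower bound obtainable from $K$ points is also determined, for all $2\le K\le2^n$, up to an error $O(\sqrt{nm})$.

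**Keywords** Bilevel program · Mixed-integer · Value function · Average-case complexity · Gaussian width · Covering code

## 1 Introduction

In a bilevel program, some variables of an upper-level program must solve a lower-level program. The programs studied here are

$$
\begin{aligned}
f^{u,*}=\min_{u,x,y}\ & f_0^u(u,x,y)-b^{\mathsf T}y\\
\text{s.t. }& (x,y)\in\arg\min_{(x',y')\in S(u)} f_0^l(u,x',y')-(Au)^{\mathsf T}y',\\
& u\in U=\{-n^{-1/2},n^{-1/2}\}^n .
\end{aligned}\tag{1}
$$

The vector $u$ consists of $n$ binary variables, centered and scaled to unit length. The lower-level variables $x$ are continuous, and $y\in Y\subset\{0,1\}^m$. The functions $f_0^u,f_0^l$ and the feasible sets $S(u)$ are deterministic and may be nonconvex. The entries of $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ are independent standard Gaussian variables. The optimistic formulation is used.

Mitsos [13], building on [2,14], solves nonconvex mixed-integer bilevel programs by collecting lower-level points. Each point bounds the lower-level optimal value on a box of upper-level points for which it is feasible. Related lists are used by Lozano and Smith [11], by Djelassi et al. [10], and by Yue et al. [17], who reoptimize the continuous variables. Sets of upper-level integer points are introduced in [13] specifically to avoid enumeration. The convergence proof there allows for enumeration in the worst case, but the expectation is expressed that typical instances do not need it [13, Sect. 5.1].

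Worst-case hardness of integer bilevel programs is well established [4], but it does not address this expectation. For single-level branch-and-bound, random instances can be hard [6] or easy [8], and some hard instances remain hard after Gaussian perturbation [9]. I know of no published counterpart for the lower bounding problems in [10,11,13,17].

In this article the expectation is decided for (1), under Assumptions 1 and 2 below. Call an instance *plain* if it has no deterministic objective terms and its lower-level feasible set is $Y$ for every $u$. The set $Y$ is otherwise unrestricted. The results are as follows.

- If $|f_0^u|\le\sqrt{nm}$ and $m$ exceeds a constant times $n^2$, then $2^n$ points are needed. This holds for every choice of the points and of the sets on which they are used, with or without KKT-based tightening (Theorem 2).
- For plain instances with $Cn\le m\le cn^2$, both the algorithm of [13] and the best possible list save a factor $2^{\Theta((n^2/m)\log(m/n))}$ over enumeration (Theorem 2). For $Y=\{0,1\}^m$ the transition of the algorithm is sharp (Sect. 5.2).
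- For plain instances, the best bound from $K$ points is given by a covering problem on the cube, up to an error $O(\sqrt{nm})$. The set $Y$ enters the formula only through its Gaussian width (Theorem 1).

Two known ideas underlie the proofs. First, a second-order loss for an optimizing agent can have a first-order effect on someone else [1]. Second, low-dimensional Gaussian images of a convex body are nearly round, by the Dvoretzky–Milman theorem [12,16]. The usual uniform form of that theorem resolves angles only to order $(n/m)^{1/4}$, which would give complete enumeration for $m$ of order $n^3$. The correct order $n^2$ is reached by localizing Schechtman's increment estimate [15].

Section 2 contains the definitions and assumptions. The lower bound is analyzed in Sect. 3 and the upper bound in Sect. 4. Section 5 derives the iteration counts and treats an example. Conclusions follow in Sect. 6.

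## 2 Definitions and assumptions

**Definition 1** (*Reduced objective*) For $u\in U$ and $y\in Y$ let
$$q_u(y)=\min\{f_0^l(u,x,y):(x,y)\in S(u)\},$$
with value $+\infty$ if there is no such $x$. A function of $u$ is subtracted from $f_0^l$ so that $\min_y q_u(y)=0$. This does not change (1).

**Definition 2** (*Widths*) For a standard Gaussian vector $g\in\mathbb R^m$ let
$$w=\min_{u\in U}\mathbb E\max_{y\in Y}\big(g^{\mathsf T}y-q_u(y)\big),\qquad W=\mathbb E\max_{y\in Y}g^{\mathsf T}y,\qquad \lambda=\sqrt{w/W}.$$

Thus $w$ is the least expected improvement of the lower-level optimal value caused by the random term. Clearly $w\le W\le m$.

**Definition 3** (*Plain instance*) An instance is plain if there are no continuous variables, $f_0^u=f_0^l=0$, and $S(u)=Y$ for all $u$. Then $w=W$ and $\lambda=1$. Almost surely the lower-level program has a unique solution $y(u)$ for each $u$.

**Definition 4** (*Covering angle*) For $2\le K\le2^n$, $\theta_K$ is the least $\theta$ such that $U$ is covered by $K$ spherical caps of angular radius $\theta$. The centers are arbitrary unit vectors of $\mathbb R^n$.

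Two antipodal centers show that $\theta_K\le\pi/2$. Points of $U$ at Hamming distance $d$ make the angle $2\arcsin\sqrt{d/n}$. The notation $V(t)=\sum_{0\le i\le t}\binom ni$ is used, and $H$ is the binary entropy function.

### 2.1 Assumptions

**Assumption 1** (*Basic properties*) Each $S(u)$ is nonempty and compact. The functions $f_0^u$ and $f_0^l$ are continuous in $x$, and $|f_0^u|\le B$.

**Assumption 2** (*Influence of the upper level*) For a fixed $\kappa>0$, $w\ge\kappa m$. Moreover $C_0n\le m\le2^n$, where $C_0$ and $n$ are sufficiently large in terms of $\kappa$.

The letters $c,C$ denote positive constants that depend at most on $\kappa$ and may change between occurrences. They do not depend on $C_0$, which is chosen last.

The condition $w\ge\kappa m$ requires that the lower level has many alternatives. For every $a>0$ there is $\kappa>0$ such that it holds whenever each $u$ admits $2^{am}$ vectors with $q_u(y)\le\kappa m$. Indeed, greedy selection gives $2^{am/2}$ of these vectors at mutual Hamming distances at least $a'm$, with $a'>0$ depending only on $a$. By (G3) below their Gaussian width is at least $2\kappa m$ for small $\kappa$.

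### 2.2 Gaussian estimates

The following published results are used. Their constants are absolute.

**(G1)** [3, Theorem 5.6] If $F$ is $L$-Lipschitz and $g$ is standard Gaussian, then $\mathbb P(|F(g)-\mathbb EF(g)|>t)\le2e^{-t^2/(2L^2)}$.

**(G2)** (Dudley's inequality for Euclidean balls [16, Theorem 8.1.6]) Let a continuous process $X_e$ be indexed by a subset of a $d$-dimensional ball of radius $s$. Suppose that $\mathbb P(|X_e-X_{e'}|>tL\|e-e'\|)\le2e^{-t^2/2}$ for all $e,e',t$. Then $\sup|X_e-X_{e'}|\le CLs(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$.

**(G3)** (Sudakov's inequality [16, Theorem 7.4.1]) If $N$ vectors $y_i$ have mutual Euclidean distances at least $s$, then $\mathbb E\max_i g^{\mathsf T}y_i\ge cs\sqrt{\log N}$.

**(G4)** [5] Let $X,X'$ be centered Gaussian vectors in $\mathbb R^N$ with $|\mathbb E(X_i-X_j)^2-\mathbb E(X'_i-X'_j)^2|\le s$ for all $i,j$. Then $|\mathbb E\max_i X_i-\mathbb E\max_i X_i'|\le\sqrt{s\log N}$.

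## 3 Lower bounding procedure

A list $y^1,\dots,y^K\in Y$ gives the following relaxation of (1):

$$
\begin{aligned}
\min_{u,x,y}\ & f_0^u(u,x,y)-b^{\mathsf T}y\\
\text{s.t. }& u\in U,\quad (x,y)\in S(u),\quad f_0^l(u,x,y)=q_u(y),\\
& q_u(y)-(Au)^{\mathsf T}y\le q_u(y^k)-(Au)^{\mathsf T}y^k,\qquad k=1,\dots,K.
\end{aligned}\tag{2}
$$

Let $\mathrm{LBD}_K$ be the largest optimal value of (2) over all lists with at most $K$ members. The list may depend on $A$ and $b$.

Problem (2) is at least as tight as problem (5) of [13] for any pairs with these integer parts. Each $y^k$ is used wherever it has a feasible completion, and with its best completion. Problem (2) also makes $x$ globally optimal for the given $(u,y)$. It is therefore at least as tight as the KKT-based problem (8) of [13], under Assumption 4 of that article. Partitioning the feasible set of (2) by branching does not change the overall bound.

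### 3.1 Geometry of the lower-level program

Let $G=[\,b\ \ A\,]$, and let $e_0\in\mathbb R^{n+1}$ be the coordinate vector belonging to $b$. Identify $\mathbb R^n$ with $e_0^\perp$. Define
$$v(y)=\frac{G^{\mathsf T}y}{w},\qquad \varphi_u(e)=\max_{y\in Y}\Big(e^{\mathsf T}v(y)-\frac{q_u(y)}w\Big),\qquad \varphi_Y(e)=\max_{y\in Y}e^{\mathsf T}v(y).$$

Below, $\varphi$ is any one of these functions and $q$ is the corresponding $q_u$, or $0$ for $\varphi_Y$. For every unit vector $e$, $\mathbb E\varphi(e)\ge1$. The *regret* of $y$ at $e$ is
$$r_e(y)=\varphi(e)-e^{\mathsf T}v(y)+q(y)/w\ \ge 0,$$
and $y$ is *optimal at* $e$ if its regret is zero. For $\varphi=\varphi_u$, the last constraints of (2) read $r_u(y)\le r_u(y^k)$. Also $b^{\mathsf T}y=w\,e_0^{\mathsf T}v(y)$.

**Definition 5** (*Regularity*) Let $E\subset\mathbb R^{n+1}$ be a subspace and $e\in E$ a unit vector. The function $\varphi$ is $\delta$-regular at $e$ on $E$ if $|\varphi(e)-\mathbb E\varphi(e)|\le\delta$ and
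$$|\varphi(e')-\varphi(e)|\le\delta\big(\angle(e',e)+\delta\big)\quad\text{for all unit vectors }e'\in E.$$

Regularity passes to subspaces containing $e$. For $\delta\le1/100$ it implies $\varphi\le\mathbb E\varphi(e)+5\delta$ on the unit sphere of $E$.

**Lemma 1** (Probability of regularity) *Fix $\varphi,e,E$ and $\delta$ independently of $G$, and put $\ell=\delta w/\sqrt m$. If $\ell\ge C\sqrt{\dim E}$, then $\delta$-regularity fails with probability at most $Cn\exp(-c\ell^2)$.*

*Proof* Write $\varphi(e)=F(Ge)$, where $F$ is $L$-Lipschitz with $L=\sqrt m/w$. The first condition follows from (G1).

For the second, the argument of [15] is used. Given unit vectors $e',e''$, the vectors $z=(e'+e'')/2$ and $z'=(e'-e'')/2$ are orthogonal. Hence $Gz$ and $Gz'$ are independent. Given $Gz$, the difference
$$\varphi(e')-\varphi(e'')=F(Gz+Gz')-F(Gz-Gz')$$
is an odd, $2L$-Lipschitz function of $Gz'$. Its conditional mean is zero, so (G1) gives the hypothesis of (G2).

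Apply (G2), with $t$ a small multiple of $\ell$, to the caps in $E$ with center $e$ and radii $s_j=2^j\delta$, $j\ge0$. On the $j$th cap the oscillation of $\varphi$ is at most $\delta s_j/2$, except with probability $2\exp(-c\ell^2)$. Since $\delta\ge m^{-1/2}\ge2^{-n/2}$, at most $Cn$ radii are needed to reach $\pi$. A vector at angle $\gamma$ from $e$ lies in a cap with $s_j\le\max\{\delta,2\gamma\}$. The claim follows. □

The next two lemmas are deterministic. They use
$$\cos s-\cos t\ge t(t-s)/5,\qquad 0\le s\le t\le\pi/2,\tag{3}$$
which follows from the product formula and $\sin z\ge 2z/\pi$ on $[0,\pi/2]$.

**Lemma 2** (Regret and angle) *Let $\varphi$ be $\delta$-regular at $e$ on $E$, with $\delta\le1/100$. Let the projection of $v(y)$ onto $E$ have length $\rho$ and make the angle $\gamma$ with $e$, where $\gamma=\pi/2$ if $\rho=0$.*

*(a) If $r_e(y)\le\delta^2$, then $\rho\ge1-2\delta$ and $\gamma\le4\delta$.*

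*(b) If $15\delta\le\theta\le\min\{\gamma,\pi/2\}$, then $r_e(y)\ge1-\cos(\theta-15\delta)$.*

*(c) Let $y$ be optimal at $e$ and $\rho\le\lambda^{-2}+5\delta$. If a unit vector $e'\in E$ makes an angle $\beta\le\pi/2-34\delta$ with $e$, then*
$$r_{e'}(y)\le\lambda^{-2}\big(1-\cos(\beta+34\delta)\big).$$

*Proof* Only finite $q(y)$ needs consideration. Put $h=-q(y)/w\le0$, so that $r_e(y)=\varphi(e)-h-\rho\cos\gamma$. Note that $\varphi(e)\ge1-\delta$. If $\rho>0$, evaluating $\varphi$ in the direction of the projection gives
$$h+\rho\le\varphi(e)+\delta(\gamma+\delta).\tag{4}$$

(a) Here $\rho\cos\gamma\ge\varphi(e)-\delta^2\ge1-2\delta$. Thus $\rho\ge1-2\delta\ge0.98$ and $\gamma<\pi/2$. By (4), $\rho(1-\cos\gamma)\le\delta\gamma+2\delta^2$. Since $1-\cos\gamma\ge0.4\gamma^2$ on $[0,\pi/2]$, it follows that $0.392\gamma^2\le\delta\gamma+2\delta^2$. Hence $\gamma\le4\delta$.

(b) If $\gamma\ge\pi/2$, then $r_e(y)\ge1-\delta\ge1-\cos(\pi/2-15\delta)$, which suffices. Otherwise $h+\rho\cos\gamma\le(h+\rho)\cos\gamma$. By (4) and (3),
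$$r_e(y)\ge(1-\delta)(1-\cos\gamma)-\delta(\gamma+\delta)\ge1-\cos\gamma-3\delta\gamma\ge1-\cos(\gamma-15\delta).$$

(c) Put $\psi=\beta+34\delta$. By (a), the projection makes an angle at most $\beta+4\delta$ with $e'$. Therefore
$$
\begin{aligned}
r_{e'}(y)&=\varphi(e')-\varphi(e)+(e-e')^{\mathsf T}v(y)\\
&\le\delta(\beta+\delta)+\rho\big(1-\cos(\beta+4\delta)\big)\\
&\le\lambda^{-2}\big(1-\cos(\psi-30\delta)\big)+6\delta\psi .
\end{aligned}
$$
By (3) and $\lambda\le1$, this is at most $\lambda^{-2}(1-\cos\psi)$. □

**Lemma 3** (Strength of one point) *Consider a plain instance and $\delta\le1/100$. Let $u\in U$, and let $e\in\mathbb R^n$ be a unit vector with $\beta=\angle(u,e)\le\pi/2$. Suppose that $\varphi_Y$ is $\delta$-regular at $e$ on $\operatorname{span}(u,e)$, and at $u$ on $\operatorname{span}(u,e_0)$. If $y'$ is optimal at $e$ and $r_u(y)\le r_u(y')$, then*
$$b^{\mathsf T}y\le w(\sin\beta+54\delta).$$

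*Proof* By regularity, the projections of all vectors $v(\cdot)$ onto either subspace have length at most $1+5\delta$. This proves the claim if $\beta+49\delta\ge\pi/2$.

Otherwise Lemma 2(c), applied to $y'$, gives $r_u(y)\le1-\cos(\beta+34\delta)$. By Lemma 2(b), the projection of $v(y)$ onto $\operatorname{span}(u,e_0)$ then makes an angle at most $\beta+49\delta$ with $u$. Hence $e_0^{\mathsf T}v(y)\le(1+5\delta)\sin(\beta+49\delta)\le\sin\beta+54\delta$. □

### 3.2 The best bound from K points

Put $\delta_0=C_1\sqrt{nm}/w$. The constant $C_1\ge1$ is chosen so that Lemma 1 applies on $\mathbb R^{n+1}$ with failure probability at most $32^{-n}$. By Assumption 2, $\delta_0\le1/100$. Write
$$e(u,\beta)=u\cos\beta+e_0\sin\beta .$$

For each $K$ fix centers attaining $\theta_K$. If $\theta_K\ge15\delta_0$, define $\psi_K\in[0,\pi/2]$ by
$$1-\cos\psi_K=\lambda^2\big(1-\cos(\theta_K-15\delta_0)\big).\tag{5}$$
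The half-angle formulas give
$$\sin\psi_K\ge\lambda\sin(\theta_K-15\delta_0)\ge\lambda\sin\theta_K-15\delta_0.\tag{6}$$
Call $K$ *proper* if $\theta_K\ge15\delta_0$ and $\psi_K\ge38\delta_0$.

Let $\Omega$ be the event that the following hold on $\mathbb R^{n+1}$:

- each $\varphi_u$ is $\delta_0$-regular at $u$, and at $e(u,\psi_K-34\delta_0)$ for every proper $K$;
- $\varphi_Y$ is $\delta_0$-regular at $e_0$ and at all the chosen centers.

These are at most $8^n$ conditions, so $\mathbb P(\Omega)\ge1-4^{-n}$. On $\Omega$, regularity of $\varphi_Y$ gives
$$\|v(y)\|\le\lambda^{-2}+5\delta_0\quad\text{for all }y\in Y.\tag{7}$$
Lemma 2(a) and $\lambda^{-2}\le1/\kappa$ then show that
$$r_u(y)\le\delta_0^2\quad\Longrightarrow\quad |b^{\mathsf T}y|\le4\delta_0w\|v(y)\|\le C\sqrt{nm}.\tag{8}$$

**Theorem 1** (Best lower bound) *Under Assumptions 1 and 2, on $\Omega$ and for all $2\le K\le2^n$,*
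$$\mathrm{LBD}_K\le-\lambda w\sin\theta_K+B+C\sqrt{nm}.\tag{9}$$
*For plain instances,*
$$\big|\mathrm{LBD}_K+w\sin\theta_K\big|\le C\sqrt{nm}.\tag{10}$$

The idea is that a list defines $K$ directions, and some $u$ is far from all of them. At this $u$ the lower-level objective is tilted towards the upper-level objective. The tilted optimum satisfies every constraint of (2) and has a low upper-level value.

*Proof* Write $\delta=\delta_0$ and fix a list. If $K$ is not proper, then $\lambda\sin\theta_K\le53\delta$, either directly or by (6). Every feasible point of (1) is feasible in (2), so (9) follows from (8).

Let $K$ be proper. By Definition 4 there is $u\in U$ at angle at least $\theta_K$ from every nonzero vector $A^{\mathsf T}y^k$. Lemma 2(b), for $\varphi_u$ and $E=\mathbb R^n$, gives
$$r_u(y^k)\ge1-\cos(\theta_K-15\delta)\quad\text{for all }k.$$

Let $y$ be optimal for $\varphi_u$ at $e(u,\psi_K-34\delta)$, and take $E=\operatorname{span}(u,e_0)$. By Lemma 2(c), (7) and (5),
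$$r_u(y)\le\lambda^{-2}(1-\cos\psi_K)=1-\cos(\theta_K-15\delta).$$
Thus $(u,x,y)$ is feasible in (2) when $x$ attains $q_u(y)$. Lemma 2(a) and (6) give
$$e_0^{\mathsf T}v(y)\ge(1-2\delta)\sin(\psi_K-38\delta)\ge\lambda\sin\theta_K-55\delta.$$
This proves (9).

For a plain instance, list one optimal vector at each chosen center. Every $u$ is within angle $\theta_K$ of a center. By Lemma 3, the value of (2) is at least $-w(\sin\theta_K+54\delta)$. This proves (10). □

The covering angle is governed by the classical rate–distortion function of a binary source, see, e.g., [7] for covering codes. This gives an explicit law.

**Corollary 1** (Rate–distortion law) *Consider plain instances satisfying Assumption 2, with $n\to\infty$ and $n=o(m)$. Fix $p\in(0,1/2]$ and let $K=2^{(1-H(p)+o(1))n}$, $K\ge2$. With probability tending to one,*
$$\mathrm{LBD}_K=-\big(2\sqrt{p(1-p)}+o(1)\big)\,w.$$
*The same asymptotic value is obtained by listing $y(u)$ for $K$ independent uniform points $u\in U$.*

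*Proof* Let $e$ be a unit vector, let $u$ be uniform on $U$, and let $s\ge0$. Concavity of $z\mapsto\log\cosh\sqrt z$ gives $\mathbb E\exp(sn\,e^{\mathsf T}u)\le(\cosh s)^n$. Optimizing Markov's inequality over $s$ shows that a cap of radius $\theta\le\pi/2$ contains at most $2^{nH((1-\cos\theta)/2)}$ points of $U$. Hence $\cos\theta_K\le1-2p+o(1)$. Since $\sqrt{nm}=o(w)$, (9) gives the required upper estimate.

Let $p<p'<1/2$. The Hamming balls of radius $p'n$ about $K$ random points miss a given point with probability at most $\exp(-KV(p'n)2^{-n})=o(2^{-n})$. They therefore cover $U$ with probability tending to one. Apply Lemma 3 with $\cos\beta\ge1-2p'$, and let $p'\downarrow p$.

For $p=1/2$, even the empty list gives the value $-w\varphi_Y(e_0)=-(1+o(1))w$. □

In particular, in this regime no list of size $2^{o(n)}$ improves the leading term of the initial bound.

## 4 Upper bounding problem

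The upper bounds of [13] are attained at points that are only $\varepsilon^l$-optimal in the lower-level program. They can therefore lie below $f^{u,*}$, and this must be taken into account.

**Lemma 4** (Size of the upper bound) *Under Assumptions 1 and 2 the following hold with probability at least $1-e^{-cn}$.*

*(a) If $(x,y)\in S(u)$ is $\varepsilon^l$-optimal in the lower-level program, with $\varepsilon^l\le n$, then its upper-level value is at least $-B-C\sqrt{nm}$.*

*(b) For plain instances, $f^{u,*}\le-c_1\sqrt{nm}$, where $c_1\in(0,1]$ depends only on $\kappa$.*

*Proof* (a) Such a point has $r_u(y)\le n/w\le\delta_0^2$, so (8) applies.

(b) Greedy selection gives $U'\subset U$ with at least $2^{n/6}$ points and mutual Hamming distances at least $n/4$. The mutual angles are then at least $\pi/3$. For distinct $u,u'\in U'$, Lemma 2(a,b) shows that on $\Omega$
$$(Au)^{\mathsf T}\big(y(u)-y(u')\big)=w\,r_u(y(u'))\ge w\big(1-\cos(\pi/3-19\delta_0)\big)\ge w/3.$$
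By (G1), $\|Au\|\le2\sqrt m$ for all $u$, except with probability $2^{n+1}e^{-m/2}$. So, with probability at least $1-e^{-cn}$, the vectors $y(u)$, $u\in U'$, have mutual distances at least $\kappa\sqrt m/6$.

This separation event depends only on $A$. Condition on such an $A$. By (G3), $\mathbb E_b\max_u b^{\mathsf T}y(u)\ge2c_1\sqrt{nm}$ for a suitable $c_1$. The maximum equals $-f^{u,*}$ and is $\sqrt m$-Lipschitz in $b$. The claim follows from (G1). □

## 5 Algorithm

A *list method* is any method with the following two properties.

- Its lower bound LBD does not exceed the value of (2) for the integer parts of the lower-level points it has generated.
- It stops only when $\mathrm{LBD}\ge\mathrm{UBD}-\varepsilon^u$, where UBD is the upper-level value of a lower-level feasible, $\varepsilon^l$-optimal point.

Algorithm 1 of [13] is a list method, with either of its lower bounding problems. It adds one point per iteration.

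On a plain instance every lower-level point is valid on all of $U$. With exact subproblem solutions and zero tolerances, the algorithm of [13] takes the following form.

**Algorithm 1**

1. Start with an empty list and $\mathrm{UBD}=+\infty$.
2. Solve (2), breaking ties arbitrarily. Obtain LBD and an upper-level point $\bar u$.
3. If $\mathrm{LBD}\ge\mathrm{UBD}$, stop.
4. Append $y(\bar u)$ to the list and set $\mathrm{UBD}=\min\{\mathrm{UBD},-b^{\mathsf T}y(\bar u)\}$.
5. If $\mathrm{LBD}\ge\mathrm{UBD}$, stop. Otherwise return to Step 2.

A point $\bar u$ that reaches Step 4 is called *visited*. If Step 2 returns a visited point, its lower-level part is $y(\bar u)$ and Step 3 stops. The number $T$ of executions of Step 4 therefore equals the number of visited points, and $T\le2^n$.

### 5.1 Number of iterations

**Theorem 2** (Enumeration) *Under Assumptions 1 and 2 the following hold with probability at least $1-e^{-cn}$.*

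*(a) Let $B\le\sqrt{nm}$, $\varepsilon^u\le\sqrt{nm}$ and $\varepsilon^l\le n$. Every list method needs at least*
$$2^n\big/V(Cn^2/m)$$
*points with distinct integer parts in order to stop. For $m>Cn^2$ it needs at least $2^n$.*

*(b) On a plain instance, Algorithm 1 satisfies $T\le2^{n+1}\big/V(cn^2/m)$.*

*Proof* (a) Suppose the method stops with at most $K$ distinct integer parts, where $2\le K\le2^n$. By the stopping rule, Lemma 4(a) and (9),
$$\lambda w\sin\theta_K\le2B+\varepsilon^u+C\sqrt{nm}.$$
Since $\lambda w\ge\kappa^{3/2}m$, it follows that $\sin^2\theta_K\le Cn/m$. Two points of $U$ in a cap of radius $\theta_K$ are at Hamming distance at most $n\sin^2\theta_K$. Each cap therefore contains at most $V(Cn^2/m)$ points, and the bound on $K$ follows. For large $C_0$ and $n$ this bound exceeds $2$, so shorter lists are excluded as well.

(b) Assume the conclusion of Lemma 4(b). Put
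$$\delta=\frac{c_1\sqrt{nm}}{108\,w}\le\delta_0,\qquad t=\frac{c_1^2n^2}{20\,m}.$$
Call $u$ *good* if $\varphi_Y$ is $\delta$-regular

- at $u$ on $\operatorname{span}(u,e_0)$, and
- at $u'$ on $\operatorname{span}(u,u')$, for every $u'\ne u$ within Hamming distance $t$ of $u$.

These subspaces are planes. By Lemma 1, a given point fails to be good with probability at most $V(t)e^{-c_2n}$, where $c_2>0$ depends only on $\kappa$. For large $C_0$, $V(t)\le e^{c_2n/4}$. By Markov's inequality, at most $2^n/V(t)$ points fail to be good, except with probability $e^{-c_2n/2}$.

Suppose Step 2 returns a good point within distance $t$ of a different, previously visited point. Their angle $\beta$ is at most $\pi/2$, and $\sin\beta\le2\sqrt{t/n}$. Lemma 3 and $w\le m$ give
$$-\mathrm{LBD}\le2w\sqrt{t/n}+54\delta w<c_1\sqrt{nm}\le-f^{u,*}.$$
This is impossible, since (2) is a relaxation.

The good visited points thus have mutual distances greater than $t$. The Hamming balls of radius $t/2$ about them are disjoint. Hence $T\le2^n/V(t/2)+2^n/V(t)$. □

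For $1\le t\le n/4$, $\log V(t)$ has order $t\log(n/t)$. On plain instances with $C_0n\le m\le cn^2$, Theorem 2 therefore gives
$$\log\frac{2^n}{T}=\Theta\Big(\frac{n^2}m\log\frac mn\Big).$$
The same formula holds for the shortest list that proves optimality.

In the remaining range $m=\Theta(n^2)$, the onset of enumeration can be located with an exact constant.

**Theorem 3** (Sharp criterion) *Consider plain instances satisfying Assumption 2, with $n\to\infty$ and $m=\Theta(n^2)$. Fix $\eta>0$. With probability tending to one, Algorithm 1 satisfies both of the following.*

*(a) If $|f^{u,*}|\le(2-\eta)w/\sqrt n$, then $T=(1-o(1))2^n$.*

*(b) If $|f^{u,*}|\ge(2+\eta)w/\sqrt n$, then $T\le(1/2+o(1))2^n$.*

*Proof* Work on $\Omega$ and assume $f^{u,*}<0$, as Lemma 4(b) permits. Neighbors in $U$ make the angle $\alpha=(2+o(1))/\sqrt n$. Since $\delta_0=O(n^{-1/2})$, there is a constant $D\ge1$ such that points at Hamming distance greater than $D$ make an angle at least $\alpha+19\delta_0$.

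Put $\delta=n^{1/4}\sqrt m/w$, so that $\delta=o(\alpha)$. Call $u$ *good* if $\varphi_Y$ is $\delta$-regular

- at $u$ and at $e(u,\alpha-53\delta)$ on $\operatorname{span}(u,e_0)$, and
- at $u$ and at $u'$ on $\operatorname{span}(u,u')$, for every $u'\ne u$ within distance $D$.

There are $O(n^D)$ conditions, each failing with probability at most $Cn\,e^{-c\sqrt n}$. By Markov's inequality, all but $o(2^n)$ points are good, with probability tending to one.

(a) Let $u$ be good and $u'\ne u$. Apply Lemma 2(a) at $u'$ and then Lemma 2(b) at $u$. If their distance is at most $D$, use $\delta$ and the plane they span. Otherwise use $\delta_0$ and the whole space. In both cases
$$r_u(y(u'))\ge1-\cos(\alpha-19\delta).$$
Let $y$ be optimal at $e(u,\alpha-53\delta)$. By Lemma 2(c), $r_u(y)\le1-\cos(\alpha-19\delta)$. So $(u,y)$ remains feasible in (2) until $u$ is visited. By Lemma 2(a),
$$b^{\mathsf T}y\ge w(1-2\delta)\sin(\alpha-57\delta)=(2-o(1))w/\sqrt n>-f^{u,*}.$$
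Until $u$ is visited, therefore, $\mathrm{LBD}<f^{u,*}\le\mathrm{UBD}$. Every good point must be visited.

(b) Suppose Step 2 returns a good neighbor of a visited point. Lemma 3 gives
$$-f^{u,*}\le-\mathrm{LBD}\le w(\sin\alpha+54\delta)=(2+o(1))w/\sqrt n,$$
contrary to the hypothesis. Hence no two good visited points are neighbors, and there are at most $2^{n-1}$ of them. □

### 5.2 Illustrative example

**Example 5.1** Consider the plain instance with $Y=\{0,1\}^m$, for which $w=m/\sqrt{2\pi}$. Let $M_n$ be the expected maximum of the centered Gaussian process on $U$ with covariance $\frac2\pi\arcsin(u^{\mathsf T}u')$. Put
$$m^*=\frac\pi8\,nM_n^2 .$$
Fix $\eta>0$ and let $C_0n\le m\le2^n$. Then, with probability tending to one,
$$
\begin{aligned}
T&=(1-o(1))\,2^n &&\text{if } m\ge(1+\eta)m^*,\\
T&\le(1/2+o(1))\,2^n &&\text{if } m\le(1-\eta)m^* .
\end{aligned}\tag{11}
$$
Moreover,
$$\frac{n^2}{2\pi}\le m^*\le\frac{\pi\ln2}{4}\,n^2.\tag{12}$$

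To prove (12), note first that $M_n\le\sqrt{2n\ln2}$, since the process consists of $2^n$ standard Gaussian variables. The power series of $\arcsin$ has nonnegative coefficients. The process is thus distributed as $\sqrt{2/\pi}\,g^{\mathsf T}u$, with $g$ standard Gaussian in $\mathbb R^n$, plus an independent centered process. This gives $M_n\ge(2/\pi)\sqrt n$.

By Theorem 2, it suffices to prove (11) for $m=\Theta(n^2)$. The lower-level solution has $y_j(u)=1$ exactly when $(Au)_j>0$. Hence
$$b^{\mathsf T}y(u)=\frac12\sum_jb_j+\frac{\sqrt m}2X_u,\qquad X_u=\frac1{\sqrt m}\sum_jb_j\operatorname{sign}(Au)_j .$$

Given $A$, the process $X$ is centered Gaussian. Each of its covariances is an average of $m$ independent signs with mean $\frac2\pi\arcsin(u^{\mathsf T}u')$. By Hoeffding's inequality, all $4^n$ covariances lie within $2\sqrt{n/m}$ of their means, with probability tending to one.

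By (G4) and (G1), $\max_uX_u=M_n+o(\sqrt n)$ with probability tending to one. The sum $\sum_jb_j$ has order $\sqrt m$ and is negligible. Consequently
$$\frac{\sqrt n\,|f^{u,*}|}{w}=(1+o(1))\,M_n\sqrt{\frac{\pi n}{2m}}=(2+o(1))\sqrt{\frac{m^*}{m}},$$
and (11) follows from Theorem 3.

## 6 Conclusions

For the Gaussian programs considered, the expectation that enumeration is typically avoided has a precise range of validity. On plain instances with $C_0n\le m=o(n^2)$, the algorithm of [13] visits a vanishing fraction of the upper-level points. No list method improves the logarithm of this saving by more than a constant factor. For $m>Cn^2$, under the hypotheses of Theorem 2(a), every list method needs $2^n$ points. Larger validity sets, better points, branching and KKT-based tightening do not change this.

The results concern list methods, not all algorithms. The lower-level program in Example 5.1 has a closed-form solution, so methods that use its structure are not subject to the bound. Nothing is claimed for $m<C_0n$, for continuous upper-level variables, for programs with upper-level constraints, or when the deterministic lower-level objective makes $w=o(m)$.

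One question remains within the model. By Lemma 3, the points visited before a given bound is reached form an error-correcting code, whereas an optimal list corresponds to a covering. By Corollary 1, uniform random sampling attains the optimal exponent. It is not determined here whether the adaptive selection of [13] does so as well.
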